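# Self-Consistent Complexity Profiles: When Past Compression Progress Guarantees Future Progress

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which patterns of compression progress can occur, and when does past progress imply future progress? We answer both questions for the time-bounded Kolmogorov complexity profile of an $n$-bit string, up to $O(\log n)$ bits and polynomial changes of runtime, at all runtimes above a doubly exponential threshold. Every profile is *self-consistent*: it stays high enough to encode its own history, and whenever more runtime compresses that history, it falls by as much. Conversely, every self-consistent curve is close to a profile. On the busy beaver scale, this characterizes Kolmogorov structure functions with logarithmic precision, where the theorem of Vereshchagin and Vitányi loses the complexity of the curve. At the same precision, we derive three consequences. The Algorithmic Prior on strings induces the Algorithmic Prior on self-consistent curves, up to polynomial factors. After a short stagnation, the progress that a history guarantees under every prior is the computational depth of the history itself. Finally, a quickly computable law for coarsely observed progress is realized by some distribution of objects exactly when it respects an entropy budget.

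## 1 Introduction

A system that chooses its own data must decide where further effort will pay off. Herrmann and Schmidhuber (2026) formalize this decision through the complexity–runtime profile of an object: the length of its shortest description as a function of the permitted runtime. They call an object interesting if its profile is expected to keep dropping. Under the Length and Algorithmic Priors, and on the busy beaver scale, their analysis singles out the time since the last drop as the decisive statistic. They close by asking what a world must be like for the entire history of progress to matter.

Behind this question lies a more basic one: which profiles exist? The classical answer allows any curve that meets the obvious constraints, but with an error as large as the complexity of the curve. That error is the information contained in the history of progress. The classical theory therefore cannot tell what this information implies.

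We remove the error and find that the history constrains the future. An object determines its own history, so it has to store it. If that history later turns out to be compressible, then so is the object. Our main theorem shows that there are no other constraints.

All results below concern $n$-bit strings and runtimes above $2^{2^{n^3}}$, and hold up to $O(\log n)$ bits and polynomial changes of runtime unless another scale is named. The contributions are:

- **A characterization of profiles.** Profiles are the self-consistent curves (Theorem 4.1). The corresponding statement on the busy beaver scale characterizes structure functions (Theorem 4.2).
- **A coding theorem.** Up to polynomial factors, a set of self-consistent curves is as probable as its own descriptions are (Theorem 4.3).
- **Induction without a prior.** After a constant number of runtime squarings without a drop, the guaranteed future progress equals the depth of the observed history (Theorem 4.4). It can be $n-O(\log n)$ bits, yet no fixed rule can certify it well ahead of time within the current budget (Propositions 4.5 and 4.6).
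- **The inverse problem.** For coarse observations and quickly computable laws, we determine which laws of progress some world obeys. The Algorithmic Prior learns each law that meets the resulting entropy budget (Theorem 4.7).

## 2 Earlier Work on the Shapes of Profiles

**Possible Shapes.** Kolmogorov asked which shapes his structure function can take. After a partial answer by V'yugin (1987), Vereshchagin and Vitányi (2004) showed that every valid curve $P$ is realized with error $K(P)+O(\log n)$. Rounding the curve first gives error $O(\sqrt n)$ for all valid curves (Vereshchagin and Shen, 2017, Section 6.2). Neither bound says which complex curves are realized with logarithmic error.

**Counting Strings.** Vereshchagin and Shen (2017, Theorems 19 and 20) bound the number of strings near a given profile. Their lower bound again has precision $K(P)+O(\log n)$. These bounds are the basis of the estimates of Herrmann and Schmidhuber (2026). Vovk (2026) measures the objects whose best fit function stays high. Theorem 4.3 treats arbitrary sets of curves, and the complexity of the curve moves from the error term into the answer.

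**Depth.** The gap between time-bounded and unbounded complexity is *computational depth* (Antunes et al., 2006), a variant of the logical depth of Bennett (1988). We apply it to the history of a profile.

**Techniques.** The necessity of self-consistency follows from the Kolmogorov–Levin counting argument for symmetry of information (Zvonkin and Levin, 1970), which works with exponential time overhead (Longpré and Mocas, 1993). The converse is the main work. From Muchnik (2002) we take the idea of fixing a random expanding graph and enumerating the few vertices on which it fails. We need a nested version whose loss does not grow with the number of levels. Its failures are enumerated by a greedy form of the flow–cut duality on trees familiar from Frostman's lemma.

## 3 Profiles and Their Histories

Fix a universal prefix machine $U$ that simulates other machines with constant overhead in program length and polynomial overhead in time. Let $K^T(w)$ be the length of the shortest program that prints $w$ within $T$ steps. The Algorithmic Prior is $M(w)=\sum_{U(p)=w}2^{-|p|}$. It equals $2^{-K(w)+O(1)}$ and dominates every lower semicomputable semimeasure up to a constant factor.

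Throughout, $n$ is sufficiently large and logarithms are binary. Implicit constants depend only on $U$.

**Runtime Scale.** We measure runtime in *ticks* $t=0,1,2,\dots$, where
$$\tau_t=2^{2^{\,n^3+t}},\qquad K_t(w)=K^{\tau_t}(w).$$
Each tick squares the runtime, so a polynomial slowdown costs $O(1)$ ticks. The ticks continue indefinitely, through the busy beaver regime.

**Curves.** A *curve* is a non-increasing function $\lambda:\mathbb N\to\{0,\dots,2n\}$. The *profile* of $x\in\{0,1\}^n$ is the curve $\lambda_x(t)=K_t(x)$. Its limit $\lambda_x(\infty)$ is $K(x)$. Two non-increasing functions are *$(b,\eta)$-close* if, for all $t$,
$$\lambda(t+b)\le\lambda'(t)+\eta\quad\text{and}\quad\lambda'(t+b)\le\lambda(t)+\eta.$$

**Histories.** A tick $i$ is a *drop* of $\lambda$ if $i=0$ or $\lambda(i)<\lambda(i-1)$. The *history* $\lambda[t]$ is the list of pairs $(i,\lambda(i))$ over all drops $i\le t$. We write $(i_h,\ell_h)$ for the last entry of a history $h$, so that $t-i_h$ is the stagnation length. A history is a finite object, and so it has a complexity profile of its own. A whole curve is encoded by its final history, which defines $K(\lambda)$ and $M(\lambda)$.

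### 3.1 Self-Consistency

A curve $\lambda$ is **$(a,\varepsilon)$-consistent** if $\lambda(0)\le n+\varepsilon$ and every history $h$ of $\lambda$ satisfies
$$K_{i_h+a}(h)\le \ell_h+\varepsilon, \tag{C1}$$
$$\ell_h-\lambda(j+a)\ \ge\ K_{i_h+a}(h)-K_j(h)-\varepsilon\qquad\text{for all } j\ge i_h. \tag{C2}$$

Condition (C1) says that the curve has room to store its past. Condition (C2) says that later progress on the history is matched by progress on the curve. Both conditions concern the curve alone.

Define the *residual* $r(h)=\ell_h-K_{i_h+a}(h)$, the part of the current description not spent on the history. The two conditions then read
$$r(h)\ge-\varepsilon,\qquad \lambda(j+a)\le K_j(h)+r(h)+\varepsilon .$$

## 4 What the Past of a Profile Says About Its Future

Below, $a_0$ and $c$ are suitable integer constants depending only on $U$.

### 4.1 Which Curves Are Profiles

**Theorem 4.1.**

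(i) *Every profile of an $n$-bit string is $(a_0,c\log n)$-consistent.*

(ii) *There is a randomized algorithm with the following property. Let $a,\varepsilon\le n$ and let $\lambda$ be $(a,\varepsilon)$-consistent. Given $n$, $a$ and $\lambda$, the algorithm outputs $x\in\{0,1\}^n$ such that, with probability at least $1-1/n$, the profile $\lambda_x$ is $(2a+c,\ \varepsilon+c\log n)$-close to $\lambda$.*

The proof is in Appendices A.1–A.4. The error depends neither on the number of drops nor on their timing.

The difficulty in (ii) is that a short program for $x$ cannot afford a separate description of the curve. The string has to carry its history within the bits the curve already allows. It is natural to give each history a set of candidate strings and to divide that set among its continuations. But this loses a polynomial factor at each of up to $2n$ drops. We use overlapping sets instead, arranged so that the loss is paid once.

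For the classical setting, let $\mathrm{BB}(i)$ be the longest runtime of a halting program of length at most $i$. Put $B(i)=\max(\tau_0,\mathrm{BB}(i))$ and $f_x(i)=K^{B(i)}(x)$. For $i\le K(x)$, the function $f_x(i)-i$ is Kolmogorov's structure function, up to $O(\log n)$ in both coordinates (Vereshchagin and Shen, 2017, Theorems 4 and 6).

Let $f$ be a curve that is constant from $2n$ on. For each drop $i$, let $H_i=(f[i],B(i))$ be its history together with the actual runtime. Call $f$ *$\varepsilon$-consistent on the busy beaver scale* if $f(0)\le n+\varepsilon$ and, for all drops $i$ and all $j\ge i$,
$$K^{B(i+\varepsilon)}(H_i)\le f(i)+\varepsilon, \tag{B1}$$
$$f(i)-f(j+\varepsilon)\ge K^{B(i+\varepsilon)}(H_i)-K^{B(j)}(H_i)-\varepsilon. \tag{B2}$$

**Theorem 4.2.**

(i) *For every $n$-bit string $x$, the curve $f_x$ is $O(\log n)$-consistent on the busy beaver scale.*

(ii) *If $f$ is $\varepsilon$-consistent on that scale, for an integer $\varepsilon\ge\log n$, then $f_x$ is $(O(\varepsilon),O(\varepsilon))$-close to $f$ for some $n$-bit string $x$.*

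The proof is in Appendix A.5. Taking $\varepsilon=O(\log n)$ determines the set of all structure functions with logarithmic precision.

### 4.2 How Probable a Curve Is

For a set $\mathcal S$ of curves, let $M(\mathcal S)=\sum_{\lambda\in\mathcal S}M(\lambda)$. In the next theorem, $x$ ranges over $\{0,1\}^n$, we assume $a,\varepsilon\le n$, and "close" has the meaning of Theorem 4.1(ii).

**Theorem 4.3.**

(i) *If $\mathcal S'$ is the set of $(a_0,c\log n)$-consistent curves in $\mathcal S$, then*
$$M\{x:\lambda_x\in\mathcal S\}\le n^{O(1)}M(\mathcal S').$$

(ii) *If all curves in $\mathcal S$ are $(a,\varepsilon)$-consistent, then*
$$M\{x:\lambda_x\text{ is close to a curve in }\mathcal S\}\ge n^{-O(1)}M(\mathcal S).$$

(iii) *At most $2^{\lambda(\infty)-K(\lambda)+O(\log n)}$ strings have profile $\lambda$. If $\lambda$ is $(a,\varepsilon)$-consistent, at least $2^{\lambda(\infty)-K(\lambda)-\varepsilon-O(\log n)}$ strings have a profile close to $\lambda$.*

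The proof is in Appendix A.6. The Length Prior is uniform on strings of a given length, so (iii) also describes that prior.

### 4.3 Guaranteed Progress

Take $a=a_0$. The *depth of a history* is
$$d(h)=K_{i_h+a_0}(h)-K(h).$$
Let $\lambda^h$ be the function that follows $h$ up to tick $i_h$ and afterwards copies the progress made on $h$ itself:
$$\lambda^h(j)=\min\{\ell_h,\ K_j(h)+r(h)\}\qquad(j>i_h).$$
Its limit is $\ell_h-d(h)$.

**Theorem 4.4.** *Let $h$ be the history at tick $t$ of some $n$-bit string.*

(i) *Every $x\in\{0,1\}^n$ with $\lambda_x[t]=h$ satisfies $\lambda_x(j+a_0)\le\lambda^h(j)+O(\log n)$ for all $j$. In particular, its remaining progress satisfies*
$$\ell_h-K(x)\ge d(h)-O(\log n).$$

(ii) *If $t-i_h\ge c$, then some $x\in\{0,1\}^n$ has a profile $(O(1),O(\log n))$-close to $\lambda^h$. In particular,*
$$\ell_h-K(x)=d(h)\pm O(\log n).$$

The proof is in Appendix A.7. By (i), $\lambda^h$ agrees with the observed curve up to tick $t$, within our precision. The string in (ii) therefore reproduces the observation within that precision, though not necessarily exactly. In this sense $\lambda^h$ is the slowest possible future, at all later ticks simultaneously.

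Guarantees can be very large, and can survive imprecise observation.

**Proposition 4.5.** *Let $C$ be a sufficiently large integer constant. Let $F(n)\ge2^n$ be a function computable within $\tau_{F(n)}$ steps. For all large $n$ there is a tick $i<2^{n-1}$ with the following property. Let $\lambda$ equal $n$ before $i$ and $n-\lceil3C\log n\rceil$ from $i$ on. Say that $x\in\{0,1\}^n$ matches if $\lambda_x$ and $\lambda$ satisfy the $(C,C\log n)$-closeness inequalities whenever $t+C<F(n)$. Then some string matches, and every matching string has $K(x)=O(C\log n)$.*

Here the observer sees one tiny drop, followed by a stagnation that can exceed any given computable bound. Almost complete compression is nevertheless certain, under every prior that allows the observation. Such a situation cannot be recognized in time, however.

**Proposition 4.6.** *Let $R$ be an algorithm that accepts or rejects each pair $(x,t)$ within $\tau_t$ steps. For all large $n$, if $R$ accepts some pair with $|x|=n$, then it accepts one with $|x|=n$ and $\lambda_x(t+c)\le c\log n$.*

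So $R$ cannot soundly promise more than $c\log n$ bits of progress after tick $t+c$, even though it may inspect the content of $x$. Both propositions are proved in Appendix A.8.

### 4.4 The Inverse Problem

We now prescribe a law of progress and ask for a world that obeys it. Fix integers $N\le n$, $c\le L\le n$ and $c\log n\le\Delta\le n$. The *reading* of $x$ is the sequence $o(x)$ whose $k$-th entry, for $k=1,\dots,N$, is $\lambda_x(2kL)$ rounded to the nearest multiple of $2\Delta$.

A *progress law* $\nu$ is a probability distribution on non-increasing sequences $y=(y_1,\dots,y_N)$ of multiples of $2\Delta$ in $[0,n]$. We require that a fixed algorithm, given $n,N,L,\Delta$, prints its table of rational probabilities within $\tau_0$ steps.

**Theorem 4.7.** *For every progress law $\nu$ and all large $n$:*

(i) *If some distribution on $\{0,1\}^n$ produces readings within total variation distance $\delta$ of $\nu$, then*
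$$\nu\{y:\log(1/\nu(y))>y_N+2\Delta\}\le\delta+1/n.$$

(ii) *If $\nu\{y:\log(1/\nu(y))>y_N\}\le\delta$, then a computable distribution on $\{0,1\}^n$ produces readings within total variation distance $\delta+2/n$ of $\nu$.*

(iii) *Under the hypothesis of (ii), with $\nu$-probability at least $1-\delta-1/n$ over $y$,*
$$M\big(o(x)=y\ \big|\ |x|=n\big)\ge n^{-O(1)}\nu(y).$$

The proof is in Appendix A.9. Up to the resolution of the readings, the only restriction on a world is an entropy budget: the surprisal of a curve must not exceed its final height.

The budget is often automatic. There are at most $2^{N+o(n)}$ possible sequences. Hence, if $N\le n/4$ and $y_N\ge n/2$ always holds, every progress law is realized. This includes laws with long memory and laws with steady progress over many scales.

### 4.5 Discussion: Does the Entire History Matter?

Theorem 4.7(iii) says that a Bayesian forecaster using $M$ predicts the successive readings with total log-loss at most $O(\log n)$ above that of $\nu$. Take $\Delta=\Theta(\log n)$ and consider two deterministic laws.

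- If the curve drops at each of $\Theta(n/\log n)$ readings, the forecaster predicts all but a vanishing fraction of the drops with probability $1-o(1)$.
- If the curve drops once every $\lfloor\sqrt n\rfloor$ readings, for $n$ readings, the same is true. Now every drop follows a long stagnation.

So at computable runtimes, the Algorithmic Prior already uses the whole history, and no special prior is needed to make it extrapolate sustained discovery. This is compatible with the emphasis on recency in Herrmann and Schmidhuber (2026), because all the runtimes in these examples lie below $\mathrm{BB}(O(\log n))$.

Theorem 4.4 adds a part of induction that does not depend on the prior. It is governed by the depth of the record of progress. The size and recency of the last drop can be arbitrarily misleading about it, as Proposition 4.5 shows.

## 5 Conclusion & Future Work

Above a doubly exponential runtime, and with logarithmic precision, the profiles of strings are the curves that account for their own histories. This one condition yields the probability of a curve, the progress that a history guarantees, and the laws of progress that worlds can obey.

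The runtimes involved are still not physically realizable. The threshold $\tau_0$ comes from an exhaustive search for the sets in Lemma A.2. An explicit construction could lower it towards exponential time, which the counting arguments also need. We prove nothing about polynomial runtimes or about particular learning algorithms. Our objects are also finite. Extending the characterization to growing data streams would address never-ending progress directly.

## A Mathematical Proofs

Descriptions may include $n$ and a constant number of integers of size $O(n)$, at a cost of $O(\log n)$ bits. They never include a runtime for free. Searches through $2^{O(n^2)}$ objects are absorbed in polynomials of $\tau_0$.

### A.1 Proof of Theorem 4.1(i): Profiles Are Consistent

**Lemma A.1.** *Let $T\ge\tau_0$ and $K^T(z)\le\ell\le3n$. Suppose that a program of length $\gamma\le n^2$ computes $h$ from $z$ within $T$ steps. Then there is an integer $s\ge0$ such that, for an absolute constant $\kappa$ and all $T'\ge T$,*
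$$K^{T^\kappa}(h)\le\ell-s+O(\gamma+\log n),$$
$$K^{(T')^\kappa}(z)\le K^{T'}(h)+s+O(\gamma+\log n).$$

*Proof.* Run all programs of length at most $\ell$ in parallel, one step per round, and apply the given program to each output. A computation that finishes casts a *vote* for its result. By Kraft's inequality, at most $2^\ell$ votes are ever cast.

Let $V\ge1$ be the number of votes for $h$ in the first $2T$ rounds, and let $s=\lfloor\log V\rfloor$. At most $2^{\ell-s}$ strings ever collect $2^s$ votes. We can describe $h$ by its position in the order in which they do so, and this description is decoded in time $T^{O(1)}$.

Given $h$, the string $z$ is the intermediate output behind one of the first $V<2^{s+1}$ votes for $h$. Its position among these votes gives the second bound. ∎

Let $h$ be a history of $\lambda_x$. Given $x$ and $\ell_h$, compute $\lambda_x(0),\lambda_x(1),\dots$ until the value $\ell_h$ appears. This produces $h$ in time $\tau_{i_h+O(1)}$. Lemma A.1 with $z=x$ and $\ell=\ell_h$ gives a constant $a_0$ and an $s\ge0$ with
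$$K_{i_h+a_0}(h)\le\ell_h-s+O(\log n),$$
$$\lambda_x(j+a_0)\le K_j(h)+s+O(\log n)\qquad(j\ge i_h).$$
The first inequality gives (C1), and their sum gives (C2). Finally, $\lambda_x(0)\le n+O(\log n)$. ∎

### A.2 A Tree of Nested Sets

Let $\beta=\lceil7\log n\rceil$ and $m=n-\beta$. Consider the tree whose nodes are the sequences of at most $m$ *labels* from $\{0,1\}^{6n}$. The *rank* $\sigma(v)$ of a node is $m$ minus its length, so leaves have rank $0$. A node counts as lying below itself. A set $G$ of leaves is *spread* if every node $v$ has at most $2^{\sigma(v)}$ members of $G$ below it.

**Lemma A.2.** *There are sets $A(v)\subseteq\{0,1\}^n$, computable from $n$ within $\tau_0$ steps, such that the set of each child is contained in that of its parent, and:*

(i) $2^{\sigma(v)+\beta-1}\le|A(v)|\le2^{\sigma(v)+\beta+1}$ *for every node $v$;*

(ii) *for every spread $G$ and every $D\subseteq\{0,1\}^n$,*
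$$\sum_{w\in G}|A(w)\cap D|\le n^4(|G|+|D|).$$

*Proof.* Give the root all of $\{0,1\}^n$. Let every child keep each element of its parent's set independently with probability $1/2$.

The size of $A(v)$ is binomial with mean $2^{\sigma(v)+\beta}\ge n^7$. By the Chernoff bound, (i) fails at $v$ with probability at most $2e^{-n^7/8}$. There are at most $2^{6n^2}$ nodes, so (i) holds with probability $1-o(1)$.

For (ii), fix a spread $G$ and a string $y$. Let $p_v\le1$ be the number of members of $G$ below $v$, divided by $2^{\sigma(v)}$. Conditionally on $y\in A(v)$, let $Z_v$ count the members $w$ of $G$ below $v$ with $y\in A(w)$. Put
$$\theta=\frac1{4n},\qquad\theta_0=e^\theta-1,\qquad\theta_\sigma=e^{\theta_{\sigma-1}}-1.$$
We claim that
$$\mathbb E\,e^{\theta Z_v}\le1+\theta_{\sigma(v)}\,p_v .$$
At a leaf, $Z_v=p_v\in\{0,1\}$, and equality holds. At a node $v$ of rank $\sigma\ge1$, the children $u$ contribute independently and $\sum_up_u/2=p_v$. Hence
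$$\mathbb E\,e^{\theta Z_v}\le\prod_u\Big(1+\tfrac12\theta_{\sigma-1}p_u\Big)\le e^{\theta_{\sigma-1}p_v}\le1+\theta_\sigma p_v,$$
where the last step uses convexity and $p_v\le1$. This proves the claim.

Since $e^z-1\le z+z^2$ on $[0,1]$, induction gives $\theta_\sigma\le\theta+4(\sigma+1)\theta^2\le2\theta$ for all $\sigma\le m$. So at the root, $\mathbb E\,e^{\theta Z}\le e^{2\theta}$.

Different strings $y$ are independent. For fixed $G$ and $D$ of sizes $g,d\ge1$, Markov's inequality shows that (ii) fails with probability at most
$$e^{2\theta d-\theta n^4(g+d)}\le e^{-n^3(g+d)/5}.$$
There are at most $2^{6n^2g+nd}$ pairs of these sizes. The union bound over all $g,d\ge1$ is $o(1)$.

A suitable family therefore exists. Exhaustive search finds the first one in $2^{2^{O(n^2)}}\le\tau_0$ steps. ∎

### A.3 Enumerating the Compressible Parts of the Tree

For $0\le\ell\le2n$, let
$$D_{\ell,t}=\{y\in\{0,1\}^n:K_t(y)\le\ell\}.$$
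These sets increase with $t$ and have at most $2^\ell$ elements. A leaf $w$ is *$(\ell,t)$-heavy* if $|A(w)\cap D_{\ell,t}|\ge2n^4$.

For each $\ell$, we grow a set $G_\ell$ of leaves, starting from the empty set. A node $v$ is *full* once $2^{\sigma(v)}$ members of $G_\ell$ lie below it. At tick $t$, go through the $(\ell,t)$-heavy leaves in lexicographic order, and add each one that does not currently lie below a full node. This keeps $G_\ell$ spread. Call a node *$(\ell,t)$-full* if it is full at the end of tick $t$. It then stays full at all later ticks.

**Lemma A.3.**

(i) *Every $(\ell,t)$-heavy leaf lies below an $(\ell,t)$-full node.*

(ii) *For each $\ell$, at most $2^{\ell-\sigma}$ nodes of rank $\sigma$ ever become full. Over all $\ell$ and $\sigma$, at most $2^{2n+2}$ nodes ever become full.*

(iii) *If $v$ is $(\ell,t)$-full, then $K_{t+O(1)}(v)\le\ell-\sigma(v)+O(\log n)$.*

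*Proof.* A heavy leaf either lies below a full node when it is examined, or is added and becomes full itself. This gives (i).

At the end of tick $t$, all members of $G_\ell$ are $(\ell,t)$-heavy. Lemma A.2(ii) gives
$$2n^4|G_\ell|\le n^4(|G_\ell|+2^\ell),$$
so $|G_\ell|\le2^\ell$. Distinct nodes of equal rank have disjoint sets of leaves below them, and (ii) follows.

For (iii), describe $v$ by $\ell$, $\sigma(v)$ and its position in the order in which nodes of that rank become full. Decoding requires running the process only up to tick $t$. ∎

### A.4 Proof of Theorem 4.1(ii): The Sampler

Let $h_0,\dots,h_q$ be the histories of $\lambda$ in order, with last drops $i_0<\dots<i_q$. Let $p_k$ be the lexicographically first shortest program that prints $h_k$ within $\tau_{i_k+a}$ steps. Under (C1), $|p_k|\le3n$, and we pad it to $3n$ bits. If there is no such short program, the algorithm outputs $0^n$.

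Otherwise, the algorithm walks down from the root.

1. For $k=0,\dots,q$, perform *stage $k$*. While the rank of the current node exceeds $\max(0,r(h_k))$, move to the child labelled $(p_k,s)$. Here $s\in\{0,1\}^{3n}$ is the first string for which this child is not $(\ell,i_k)$-full for any $\ell$. Such an $s$ exists by Lemma A.3(ii). Let $u_k$ be the current node at the end of the stage.
2. From $u_q$, continue with independent uniformly random labels to a leaf $w$.
3. Output a uniformly random $x\in A(w)$.

The next lemma does not assume (C2).

**Lemma A.4.** *Let $a,\varepsilon\le n$ and let $\lambda$ satisfy (C1). For an absolute constant $c_1$, the following statements hold together with probability at least $1-1/n$.*

(U) *For every history $h$ of $\lambda$ and every $j\ge i_h+a$,*
$$\lambda_x(j+c_1)\le K_j(h)+r(h)+\varepsilon+O(\log n).$$

(L) *For every $t$, either $\lambda_x(t)\ge n-\beta$, or some history $h$ of $\lambda$ with $i_h<t$ satisfies*
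$$\lambda_x(t)\ge K_{t+a+c_1}(h)+r(h)-O(\log n).$$

*Proof of (U).* The history $h_k$ determines all earlier histories. So $u_k$ can be computed from $h_k$, $n$ and $a$ in time $\tau_{i_k+a+O(1)}$. Its rank is at most $\max(0,r(h_k))\le r(h_k)+\varepsilon$. Since $x\in A(u_k)$, we can describe $x$ by a program for $h_k$ and an index of at most $r(h_k)+\varepsilon+\beta+1$ bits.

*Proof of (L).* Call a pair $(\ell,t)$ *safe* if no node on the path from the root to $w$ is $(\ell,t)$-full. We exclude two unlikely events.

The first event is that a node chosen in step 2 ever becomes full. By Lemma A.3(ii), its probability is at most $n\,2^{2n+2-6n}$.

The second event is that $x\in D_{\ell,t}$ for some safe pair. For a safe pair, $w$ is not heavy, by Lemma A.3(i). For fixed $\ell$, the sets $D_{\ell,t}$ form an increasing chain in a finite set. So their union over all safe $t$ contains fewer than $2n^4$ elements of $A(w)$. The second event therefore has probability at most $(2n+1)\,2n^4/2^{\beta-1}=O(n^{-2})$.

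Assume that neither event occurs. Fix $t$ and put $\ell=\lambda_x(t)$. Since $x\in D_{\ell,t}$, the pair $(\ell,t)$ is not safe. Some node $v$ on the path is therefore $(\ell,t)$-full, and it was not chosen in step 2.

If $v$ is the root, Lemma A.3(ii) gives $\ell\ge m=n-\beta$.

Otherwise $v$ was entered during some stage $k$, so $\sigma(v)\ge r(h_k)$. It was chosen not to be $(\ell,i_k)$-full, so $t>i_k$. Its last label contains $p_k$, which prints $h_k$ within $\tau_{i_k+a}$ steps. Lemma A.3(iii) now gives
$$K_{t+a+c_1}(h_k)\le\ell-\sigma(v)+O(\log n)\le\ell-r(h_k)+O(\log n).\qquad∎$$

To finish the proof of the theorem, apply (U) with $h=\lambda[t]$ and $j=i_h+a$. Since $K_j(h)+r(h)=\ell_h=\lambda(t)$, we obtain
$$\lambda_x(t+a+c_1)\le\lambda(t)+\varepsilon+O(\log n).\tag{1}$$
In the second case of (L), condition (C2) with $j=t+a+c_1$ gives
$$\lambda(t+2a+c_1)\le\lambda_x(t)+\varepsilon+O(\log n).$$
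In the first case of (L), the same bound follows from $\lambda(0)\le n+\varepsilon$. ∎

### A.5 Proof of Theorem 4.2: The Busy Beaver Scale

We use three standard facts, for $i,e=O(n)$.

(a) For each fixed $k$, we have $B(i)^k\le B(i+O(\log n))$. A program can run a longest-running program of length at most $i$ and then wait.

(b) From $n$, $i$ and any $T\ge B(i)$, one computes $B(0),\dots,B(i)$ in time $T^{O(1)}$.

(c) From $B(i)$ and $e+O(\log n)$ bits of advice, one computes $B(i+e)$ in time $B(i+e)^{O(1)}$.

To see (c), round the number of halting programs of length at most $i+e$ down to a multiple of $2^{e+k\lceil\log n\rceil}$, for a large constant $k$. If the result is nonzero, a program of length at most $i$ can specify it and wait until that many programs have halted. So fewer than $2^{e+k\lceil\log n\rceil}$ of these programs halt after $B(i)$ steps. Their number serves as the advice.

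*Part (i).* Let $i\ge1$ be a drop of $f_x$. The least $T$ with $K^T(x)\le f_x(i)$ lies in $(B(i-1),B(i)]$. By (b) and (c), $H_i$ is computable from $x$ with $O(\log n)$ bits of advice in time $B(i)^{O(1)}$. This also holds for $i=0$, because $B(0)=\tau_0$.

Lemma A.1 and (a) give an $s\ge0$ with
$$K^{B(i+O(\log n))}(H_i)\le f_x(i)-s+O(\log n),$$
$$f_x(j+O(\log n))\le K^{B(j)}(H_i)+s+O(\log n)\qquad(j\ge i).$$
For $j>2n$, the second line uses $f_x(j)=K(x)$ and the limit $T'\to\infty$ in the lemma. These inequalities imply (B1) and (B2).

*Part (ii).* We may assume that $\varepsilon$ is at most a small constant multiple of $n$, since the claim is otherwise trivial. Define $\lambda(t)=f(i)$, where $i\le2n$ is the largest index with $B(i+\varepsilon)\le\tau_t$, or $i=0$ if there is none.

Let $h$ be a history of $\lambda$ with $i_h\ge1$. Then $\ell_h=f(i)$ for a drop $i$ of $f$, and $i_h$ is the first tick whose runtime is at least $B(i+\varepsilon)$. By (b) and (c), $h$ is computable from $H_i$ with $O(\varepsilon)$ bits of advice in time $\tau_{i_h+O(1)}$.

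Put $\ell=K^{B(i+\varepsilon)}(H_i)$. Lemma A.1 with $z=H_i$ gives an absolute constant $a$ and an $s\ge0$ with
$$K_{i_h+a}(h)\le\ell-s+O(\varepsilon),\qquad K_{t'+a}(H_i)\le K_{t'}(h)+s+O(\varepsilon)\quad(t'\ge i_h).$$
By (B1), the first inequality gives (C1) with error $O(\varepsilon)$. Adding the two inequalities and applying (B2) gives
$$K_{t'}(h)+r(h)\ge f(j'+\varepsilon)-O(\varepsilon)\qquad\text{whenever } B(j')\ge\tau_{t'+a}.\tag{2}$$

The history with $i_h=0$ has $K_a(h)=O(\log n)$ if $a$ is large enough, so it also satisfies (C1). By (a), its residual is at least $f(O(\log n))-O(\log n)$.

Take $x$ from Lemma A.4. For $j\le2n$, apply (1) at the first tick whose runtime is at least $B(j+\varepsilon)$. With (a), this gives
$$f_x(j+O(\varepsilon))\le f(j)+O(\varepsilon).$$
Next apply (L) at the first tick $t$ with $\tau_t\ge B(j)$. By (a), we may use (2) with $t'=t+a+c_1$ and $j'=j+O(\log n)$. This gives
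$$f_x(j)\ge f(j+O(\varepsilon))-O(\varepsilon).$$
The same bound holds in the first case of (L) and for the history with $i_h=0$. Both $f$ and $f_x$ are constant from $2n$ on, so the proof is complete. ∎

### A.6 Proof of Theorem 4.3: The Coding Theorem

*Part (i).* Draw $x$ from $M$ and $k$ uniformly from $\{0,\dots,2|x|\}$. Compute the profile of $x$ until it takes the value $k$, and output the history at that tick. If $k=K(x)$, the output is $\lambda_x$. The output distribution is lower semicomputable, so
$$M(\lambda)\ge\Omega(1/n)\,M\{x:\lambda_x=\lambda\}.$$
Sum over $\mathcal S'$ and use Theorem 4.1(i).

*Part (ii).* Choose $(n,a)$ with weight $n^{-O(1)}$, draw $\lambda$ from $M$, and run the sampler. This defines a lower semicomputable semimeasure. By Theorem 4.1(ii), it gives the stated set of strings weight at least $n^{-O(1)}M(\mathcal S)$, and $M$ dominates it.

*Part (iii).* Take $\mathcal S=\{\lambda\}$. Each string with profile $\lambda$ has $M(x)\ge2^{-\lambda(\infty)}$. Each string with a close profile has $M(x)\le2^{-\lambda(\infty)+\varepsilon+O(\log n)}$. Divide the bounds in (i) and (ii) by these values. ∎

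### A.7 Proof of Theorem 4.4: Guaranteed Progress

Part (i) follows from (C2) for $\lambda_x$ and monotonicity.

For (ii), let $y$ be a string with $\lambda_y[t]=h$. We first show that earlier histories guarantee nothing more than $h$ does. Let $g$ be a nonempty initial segment of $h$. Lemma A.1 with $z=h$ and $T=\tau_{i_h+a_0}$ gives a constant $c_2\ge a_0$ and an $s\ge0$ with
$$K_{i_h+c_2}(g)\le K_{i_h+a_0}(h)-s+O(\log n),$$
$$K_{j+c_2}(h)\le K_j(g)+s+O(\log n)\qquad(j\ge i_h).$$
Take $c\ge c_2+a_0$. The stagnation hypothesis and (C2) for $y$ give
$$\ell_h=\lambda_y(i_h+c_2+a_0)\le K_{i_h+c_2}(g)+r(g)+O(\log n).$$
Adding the three inequalities yields
$$K_{j+c_2}(h)+r(h)\le K_j(g)+r(g)+O(\log n)\qquad(j\ge i_h).\tag{3}$$

Let $\bar\lambda$ be the curve that follows $h$ and then stays constant. Its histories are histories of $y$, so it satisfies (C1). Take $x$ from Lemma A.4, applied to $\bar\lambda$.

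For $j\le i_h$, inequality (1) gives $\lambda_x(j+O(1))\le\lambda^h(j)+O(\log n)$. For $j>i_h$, the same bound follows from (U), applied to $h$ at tick $j+a_0$.

For the lower bound, fix $j$ and let $j'=j+a_0+c_1$. The first case of (L) suffices, since $\lambda^h(0)\le n+O(\log n)$. In the second case,
$$\lambda_x(j)\ge K_{j'}(g)+r(g)-O(\log n)$$
for an initial segment $g$ of $h$ with $i_g<j$. If $j'\ge i_h$, then (3) bounds the right side below by $\lambda^h(j'+c_2)-O(\log n)$. If $j'<i_h$, then $j'+a_0\le t$. In that case (C2) for $y$ bounds it below by
$$\lambda_y(j'+a_0)-O(\log n)\ge\lambda^h(j'+a_0)-O(\log n).\qquad∎$$

### A.8 Proofs of Propositions 4.5 and 4.6

*Proposition 4.5.* Let $\Delta=\lceil3C\log n\rceil$. Let $i$ be the least positive integer with $K_{F(n)}(i)>n-\Delta$. Counting programs gives $i\le2^{n-\Delta}+1$. Writing $i$ in binary and searching for $i$, respectively, give
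$$K_{O(1)}(i)\le n-\Delta+O(\log n),\qquad K_{F(n)+O(1)}(i)=O(\log n).$$
For large $n$, the constants here are independent of $C$ and $F$.

Let $\lambda'$ agree with $\lambda$ before $F(n)$ and equal $0$ from then on. We check that $\lambda'$ is $(a,O(\log n))$-consistent for a large absolute constant $a$. Its first and third histories satisfy $K_{i_h+a}(h)=O(\log n)$, so both conditions hold for them.

The second history $h$ satisfies $K_{i+a}(h)\le n-\Delta+O(\log n)$, which is (C1). If $j+a<F(n)$, then $K_j(h)\ge n-\Delta-O(1)$, because $h$ contains $i$. This gives (C2) for such $j$. If $j+a\ge F(n)$, then $\lambda'(j+a)=0$, and (C2) follows from (C1). For large $C$, Theorem 4.1(ii) now provides a matching string.

Conversely, suppose that $x$ matches. The first tick at which $\lambda_x$ is at most $n-\lfloor\Delta/2\rfloor$ lies within $C$ of $i$. So $i$ is computable from $x$ with $O(\log n)$ bits of advice in time $\tau_{i+C+O(1)}$. Apply Lemma A.1 with $z=x$, $h=i$ and $\ell=\lambda_x(0)$. Since $i+C+O(1)\le F(n)$, its first inequality gives $s\le\Delta+O(\log n)$. Its second gives
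$$K(x)\le K(i)+s+O(\log n)=O(C\log n).\qquad∎$$

*Proposition 4.6.* We use the Berry paradox argument of Chaitin (1974). Given $n$, try all pairs $(x,t)$ with $|x|=n$ in order of increasing $t$, and print the string in the first accepted pair. For large $n$, this program has length $O(\log n)$. It runs in time $\tau_{t+O(1)}$, where $t$ is the tick of that pair. ∎

### A.9 Proof of Theorem 4.7: The Inverse Problem

*Part (i).* Sequences that are not the reading of any string have $\nu$-probability at most $\delta$. A reading with last entry $v$ comes from a string of complexity at most $v+\Delta$, so there are at most $2^{v+\Delta}$ such readings. Those with $\nu(y)<2^{-v-2\Delta}$ have total probability at most $2^{-\Delta}$. Summing over $v$ gives at most $(n+1)2^{-\Delta}\le1/n$.

*Part (ii).* Write $y_{\le k}$ for the first $k$ entries of $y$, and $\nu(y_{\le k})$ for their marginal probability. Call $y$ *regular* if $\log(1/\nu(y))\le y_N$ and
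$$K(y_{\le k})\ge\log(1/\nu(y_{\le k}))-2\log n\qquad\text{for all }k\le N.$$
By Kraft's inequality, the displayed condition fails for a given $k$ with probability at most $n^{-2}$. So $y$ is regular with probability at least $1-\delta-1/n$.

Define a curve $\lambda^y$ equal to $y_k$ on the block $[(2k-1)L,(2k+1)L)$. Extend the first block back to $0$ and the last block to infinity. Let $h$ be a history of $\lambda^y$ whose last drop starts block $k$. Given the parameters, $h$ and $y_{\le k}$ determine each other in time polynomial in $\tau_0$.

For regular $y$, Shannon–Fano coding and regularity give an absolute constant $a$ with
$$\log\frac1{\nu(y_{\le k})}-O(\log n)\le K(h)\le K_a(h)\le\log\frac1{\nu(y_{\le k})}+O(\log n).$$
Condition (C1) follows because $\log(1/\nu(y_{\le k}))\le y_N\le y_k$. Condition (C2) follows because $K_a(h)-K(h)=O(\log n)$. Thus $\lambda^y$ is $(a,O(\log n))$-consistent, with constants independent of $L$ and $\Delta$.

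Now draw $y$ from $\nu$ and run the sampler on $\lambda^y$. If the constant in the lower bounds on $L$ and $\Delta$ is large enough, the errors of Theorem 4.1(ii) are less than $L$ ticks and less than $\Delta$ bits. For regular $y$, with probability at least $1-1/n$, we therefore have $|\lambda_x(2kL)-y_k|<\Delta$ for all $k$. This means $o(x)=y$, which proves (ii).

*Part (iii).* The distribution just constructed is computable from $O(\log n)$ bits of parameters, so $M$ dominates it up to a factor $n^{O(1)}$. For regular $y$, it gives the event $o(x)=y$ probability at least $(1-1/n)\nu(y)$. Conditioning $M$ on $|x|=n$ only increases the weight of this event. ∎
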